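# Underestimation of Utility-based Shortfall Risk: A Factor-of-Two Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which loss functions $l$ the sample average approximation (SAA) of utility-based shortfall risk (UBSR) is biased downward, whatever the distribution, threshold and sample size. The answer depends on the absolute risk aversion $A=l''/l'$. The criterion is that on no interval may $A$ exceed twice its average with respect to $dl$. For every smooth, strictly increasing convex loss, this criterion is necessary and sufficient for the leading term of the bias to be always nonpositive. When $A$ is monotone, it is necessary and sufficient for downward bias at all sample sizes, and it is equivalent to a deterministic leave-one-out inequality. Next, we obtain exact criteria for stratified and for dependent samples. For $l(x)=e^x+e^{rx}$, the three sharp conditions are $r\le 3+2\sqrt2$, $r\le2$ and $r=1$. For every nonlinear convex loss of subexponential growth, SAA overestimates some risks. Finally, we derive monotone lower bounds for UBSR optimization.

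## I. INTRODUCTION

A risk estimate that sets a capital reserve should be judged by the direction of its error as well as by its size. For Conditional Value-at-Risk and entropic risk, the direction is known: the empirical estimate is too small on average. A similar fact is useful in stochastic programming, where it turns a sampled optimal value into a lower bound on the true one [1], [2].

Utility-based shortfall risk (UBSR) [3] is a family of risk measures, indexed by a loss function, that contains entropic risk and expectiles. Gupte, Prashanth and Bhat [4], [5] bound the absolute and squared errors of its sample average approximation (SAA), and build a gradient method on that estimator. We study the sign of the error. *For which loss functions does SAA always underestimate UBSR in expectation?*

The usual argument applies Jensen's inequality to a functional that is concave in the distribution. Among smooth losses, it covers only the affine and exponential ones. The correct class turns out to be much larger, although it excludes the nonlinear losses analyzed in [4]. Our contributions are as follows.

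1. We define an index $K(l)$ that compares risk aversion with its averages. The $1/m$ term of the bias, where $m$ is the sample size, is always nonpositive if and only if $K(l)\le2$.
2. Under monotone risk aversion, $K(l)\le 2$ is equivalent to downward bias for every $m$. It is also equivalent to monotonicity of the expected estimate in $m$, and to a leave-one-out inequality that holds for every data set. The random variables may be unbounded.
3. Without monotonicity, we characterize downward bias under stratified sampling and under arbitrary dependence.
4. For every nonlinear convex loss of subexponential growth and every threshold, we construct a three-valued position whose risk is overestimated for all large $m$.

*Related work.* SAA of UBSR is analyzed asymptotically in [6] and non-asymptotically in [4], [5], [7], [8]. These error bounds do not determine the sign of the bias. The closest results on the sign concern functionals that are concave in the distribution [9], [10]. They cover optimal values of expectations [1], [2], risk measures defined as minima of expectations [11], and entropic risk [12]. A side remark in the March 2020 version of [8] places shortfall risk in the concave class. Theorem IV.2 below shows that, among smooth losses, this is correct only for affine and exponential ones. In general, UBSR has the weaker property of pseudolinearity [13].

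Our results differ from these works in two ways: (i) they establish downward bias without concavity in the distribution; (ii) their conditions are also necessary. We borrow three ideas. The bias expansion is the classical one for estimating equations [14]. Deriving monotonicity in $m$ by leaving out one sample goes back to [1], [2]. Using concavity only along two-point exchanges is the principle of pipage rounding [15].

Section II fixes the notation. Section III treats large samples, and Section IV contains the finite-sample characterizations. Section V turns to optimization, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. PRELIMINARIES

A *loss function* $l:\mathbb R\to\mathbb R$ is convex, nondecreasing and non-constant. A *threshold* is a number $\lambda>\inf l$. Let $\mathcal X_l$ be the set of integrable random variables $X$ such that $l(-X-t)$ is integrable for every $t$. For $X\in\mathcal X_l$, the UBSR $SR_{l,\lambda}(X)$ is the unique solution $t$ of
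$$\mathbb E[l(-X-t)]=\lambda .$$
For $\mathbf z\in\mathbb R^m$, the SAA estimate $SR^m_{l,\lambda}(\mathbf z)$ is the unique solution of
$$\frac1m\sum_{i=1}^m l(-z_i-t)=\lambda .$$
We drop the subscripts from now on. If $l(x_\lambda)=\lambda$, convexity and monotonicity give
$$-\frac1m\sum_i z_i-x_\lambda\le SR^m(\mathbf z)\le\max_i(-z_i)-x_\lambda. \tag{1}$$
Unless stated otherwise, $\mathbf Z$ is a vector of $m$ i.i.d. copies of $X$.

**Definition 1.** SAA is *optimistic* for $l$ if $\mathbb E[SR^m(\mathbf Z)]\le SR(X)$ for every threshold $\lambda$, every $X\in\mathcal X_l$ and every $m\ge1$.

**Assumption 1.** The loss $l$ is twice continuously differentiable, and $l'>0$.

Under this assumption, $A=l''/l'\ge0$ is the Arrow–Pratt absolute risk aversion [16], expressed in terms of losses. Its average between distinct points $x$ and $y$ is
$$\bar A(x,y)\triangleq\frac{\int_x^yA\,dl}{\int_x^y dl}=\frac{l'(y)-l'(x)}{l(y)-l(x)} .$$

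**Definition 2.** $K(l)$ and $R(l)$ are the smallest constants $K,R\ge1$ such that, respectively,
$$A(x)\le K\,\bar A(x,y)\qquad\text{and}\qquad A(x)\le R\,A(y)\qquad\text{for all }x\ne y .$$
An index is infinite if no finite constant works.

Clearly $K(l)\le R(l)$. Also, $R(l)=1$ exactly when $l$ is affine, or exponential up to an additive constant. Table I summarizes the role of the two indices.

**Table I.** Necessary and sufficient conditions for downward bias.

| Sampling scheme | Condition | $l(x)=e^x+e^{rx}$, $r\ge1$ |
|---|---|---|
| i.i.d., leading order in $1/m$ | $K(l)\le2$ | $r\le3+2\sqrt2$ |
| i.i.d., all $m$ (for monotone $A$) | $K(l)\le2$ | $r\le3+2\sqrt2$ |
| stratified, all $m$ | $R(l)\le2$ | $r\le2$ |
| arbitrarily dependent, all $m$ | $R(l)=1$ | $r=1$ |

## III. BIAS OF SAA FOR LARGE SAMPLES

We first record the classical expansion of the bias, cf. [14].

**Lemma 1.** Suppose Assumption 1 holds and $X$ is bounded. Let $Y=-X-SR(X)$. Then $m\big(\mathbb E[SR^m(\mathbf Z)]-SR(X)\big)$ converges to
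$$B\triangleq\frac{\mathbb E[l''(Y)]\operatorname{Var}(l(Y))-2\,\mathbb E[l'(Y)]\operatorname{Cov}(l(Y),l'(Y))}{2\,\mathbb E[l'(Y)]^3}. \tag{2}$$

The numerator is a difference of two nonnegative terms. The next result shows that if the first term ever dominates, it already does so for a two-point distribution.

**Theorem III.1 (Sign of the leading term).** Suppose Assumption 1 holds.

(a) If $K(l)\le2$, then for every threshold and every bounded $X$,
$$B\le-\Big(1-\frac{K(l)}2\Big)\frac{\operatorname{Cov}(l(Y),l'(Y))}{\mathbb E[l'(Y)]^2}\le0 .$$

(b) If $K(l)>2$, then $B>0$ for some threshold and some two-valued $X$. In particular, SAA is not optimistic for $l$.

For slowly growing losses, overestimation occurs at every threshold. No differentiability is needed.

**Proposition 1.** Let $l$ be a non-affine loss with $\lim_{x\to\infty}x^{-1}\log l(x)=0$. For every threshold there is a three-valued $X$ such that
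$$\liminf_{m\to\infty}m\big(\mathbb E[SR^m(\mathbf Z)]-SR(X)\big)>0 .$$

**Remark 1.** The estimation bounds in [4] assume that $l$ is Lipschitz or has a Lipschitz derivative. Proposition 1 applies to every non-affine convex loss of either kind, including the expectile losses. It also applies to $(x^+)^p$ for every $p\ge1$.

## IV. UBSR ESTIMATION WITH FINITE SAMPLES

### A. A leave-one-out inequality

Let $\mathbf z_{-j}$ denote $\mathbf z$ with its $j$th coordinate deleted. We say that $l$ has the *leave-one-out property* if, for every threshold, every $m\ge2$ and every $\mathbf z\in\mathbb R^m$,
$$SR^m(\mathbf z)\ge\frac1m\sum_{j=1}^mSR^{m-1}(\mathbf z_{-j}). \tag{3}$$
Equivalently, the jackknife estimate of the bias is never positive.

**Proposition 2.** Suppose Assumption 1 holds and $l$ has the leave-one-out property. Then $\mathbb E[SR^m(\mathbf Z)]$ is nondecreasing in $m$ and converges to $SR(X)$, for every threshold and every $X\in\mathcal X_l$.

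We give two sufficient conditions for (3). Neither requires $A$ to be monotone.

**Proposition 3.** If Assumption 1 holds and $R(l)\le2$, then $l$ has the leave-one-out property.

**Proposition 4.** Suppose Assumption 1 holds, $l>0$, and both $\log l$ and $1/l$ are convex, that is,
$$(l')^2\le l\,l''\le2(l')^2. \tag{4}$$
Then $l$ has the leave-one-out property.

Under the condition of Proposition 3, UBSR is concave when probability is moved between two points. This can fail under (4), which allows $R(l)=\infty$. Instead, we bound $l$ by a tangent hyperbola at each data point and apply the following inequality, which is the main technical step of the paper.

**Lemma 2.** Let $m\ge2$, and let $u_1,\dots,u_m>0$ have mean $\lambda$. Let $\gamma_1,\dots,\gamma_m>0$ be such that both $\gamma_k$ and $u_k/\gamma_k$ are nondecreasing in $k$. Let $s_j$ be the unique solution of
$$\sum_{k\ne j}\frac{u_k}{1-\gamma_ks}=(m-1)\lambda,\qquad s<\frac1{\max_{k\ne j}\gamma_k}. \tag{5}$$
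Then $\sum_js_j\ge0$.

### B. Independent and identically distributed samples

The next assumption covers both decreasing and increasing absolute risk aversion.

**Assumption 2.** The function $A$ is monotone.

**Theorem IV.1 (Characterization of optimism).** Under Assumptions 1 and 2, the following are equivalent.

(a) SAA is optimistic for $l$.

(b) $\mathbb E[SR^m(\mathbf Z)]$ is nondecreasing in $m$, for every threshold and every $X\in\mathcal X_l$.

(c) $l$ has the leave-one-out property.

(d) $K(l)\le2$.

If $A$ is nonincreasing, then $K(l)=R(l)$. If $A$ is nondecreasing and $l$ is not affine, then (d) holds if and only if $l$ is bounded below and $1/(l-\inf l)$ is convex.

**Remark 2.** Assumption 2 enters the equivalence only in the step from (d) to (c). For a loss with $K(l)\le2$ that is covered by neither Proposition 3 nor Proposition 4, we prove only the leading-order statement of Theorem III.1.

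### C. Stratified and dependent samples

Call $\mathbf Z$ a *stratified sample* of $X$ if its coordinates are independent and the average of their laws is the law of $X$.

**Theorem IV.2.** Suppose Assumption 1 holds. Consider the inequality $\mathbb E[SR^m(\mathbf Z)]\le SR(X)$, required for all $\lambda$, $m$ and $X\in\mathcal X_l$.

(a) It holds for all stratified samples if and only if $R(l)\le2$.

(b) It holds for all random vectors whose coordinates each have the law of $X$ if and only if $R(l)=1$. This is also equivalent to concavity of UBSR in the distribution for every threshold.

**Remark 3.** Suppose $A$ is monotone and $K(l)\le2<R(l)$. Then i.i.d. sampling never overestimates the risk on average, while some stratified design does. Thus a standard variance reduction technique can reverse the direction of the bias.

## V. UBSR OPTIMIZATION

As in [4], consider minimizing $h(\theta)\triangleq SR(F(\theta,\xi))$ over a compact set $\Theta\subset\mathbb R^d$. Given i.i.d. copies $\xi_i$ of $\xi$, the SAA optimal value is
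$$v_m\triangleq\min_{\theta\in\Theta}SR^m\big(F(\theta,\xi_1),\dots,F(\theta,\xi_m)\big).$$

**Assumption 3.** $F(\cdot,\xi)$ is continuous, $\mathbb E[\sup_\theta|F(\theta,\xi)|]<\infty$, and $F(\theta,\xi)\in\mathcal X_l$ for every $\theta$.

**Corollary 1.** Suppose Assumptions 1 and 3 hold and $l$ has the leave-one-out property. Then
$$\mathbb E[v_1]\le\mathbb E[v_2]\le\cdots\le\inf_{\theta\in\Theta}h(\theta). \tag{6}$$
Under Assumptions 1 and 2, (6) holds for all thresholds and all problems satisfying Assumption 3 if and only if $K(l)\le2$.

This identifies when the lower bounds of [1], [2] extend to UBSR. No convexity in $\theta$ is required.

## VI. EXAMPLES

### A. Mixtures of exponentials

Let $l(x)=\int e^{\beta x}\,\pi(d\beta)$, where $\pi$ is a probability measure on $[a,ra]$, $a>0$ and $r>1$. Let $\mathbb E_x$ denote expectation under the law proportional to $e^{\beta x}\pi(d\beta)$. Then $A(x)=\mathbb E_x[\beta]$. Its derivative is a variance, so $A$ is nondecreasing. Since $(\beta-a)(ra-\beta)\ge0$, we have Kantorovich's inequality
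$$\frac{l\,l''}{(l')^2}=\frac{\mathbb E_x[\beta^2]}{A^2}\le\frac{(1+r)aA-ra^2}{A^2}\le\frac{(1+r)^2}{4r}.$$
The last expression is at most $2$ exactly when $r\le3+2\sqrt2$. For such $r$, SAA is optimistic for every $\pi$.

If the support of $\pi$ is $\{a,ra\}$, both inequalities are equalities at the point where $A=2ra/(1+r)$. The bound on $r$ is therefore sharp. In this case $R(l)=r$, which completes the last column of Table I.

### B. Two other losses

For $l(x)=\exp(e^x)-1$, the risk aversion $A(x)=1+e^x$ is unbounded. With $z=e^x$,
$$\frac{l\,l''}{(l')^2}=(1-e^{-z})+\frac{1-e^{-z}}z\le2 .$$
Hence SAA is optimistic, although $R(l)=\infty$.

The loss $l(x)=x+e^x$ has increasing risk aversion and is unbounded below, so SAA is not optimistic for it. Exponential growth alone is therefore insufficient.

## VII. CONCLUSIONS

The direction of the SAA bias for UBSR is governed by the variation of risk aversion. For i.i.d. samples, the sharp condition compares risk aversion with twice its averages. For stratified samples, it compares risk aversion with twice its infimum. It remains open whether Assumption 2 can be removed from Theorem IV.1.

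## APPENDIX I. PROOFS FOR THE CLAIMS IN SECTION III

In all the appendices, $Pf$ denotes $\int f\,dP$, and $T(P)$ is the root of $Pl(\cdot-t)=\lambda$. Thus $SR(X)=T(P)$ when $-X$ has law $P$.

Under Assumption 1, put $\phi=l'\circ l^{-1}$ on $(\inf l,\infty)$, and let $\phi[u,v]$ be its secant slope. The function $\phi$ is positive and nondecreasing, with
$$\phi'(l(x))=A(x),\qquad \phi[l(x),l(y)]=\bar A(x,y),\qquad l''=(\phi\phi')\circ l .$$
Adding the same constant to $l$ and $\lambda$ changes neither $T$ nor the two indices.

We use Chebyshev's association inequality: $\nu(1)\,\nu(fg)\ge\nu(f)\,\nu(g)$ when $\nu$ is a finite measure on $\mathbb R$ and $f,g$ are monotone in the same direction. Lemmas 3 and 4 are in Appendix IV.

### A. Proof of Lemma 1

By translating $X$, assume $SR(X)=0$. Let $P_m$ be the empirical law of the $-Z_i$. Put
$$t_m=T(P_m),\quad \mu_1=\mathbb E[l'(Y)],\quad \mu_2=\mathbb E[l''(Y)],\quad e_m=P_ml-\lambda,\quad f_m=P_ml'-\mu_1 .$$
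By (1), $t_m$ is uniformly bounded. Since $l'$ is bounded away from zero on compact sets, $|t_m|\le C|e_m|$. Taylor's formula applied to $P_ml(\cdot-t_m)=\lambda$ gives
$$\mu_1t_m=e_m-f_mt_m+\tfrac12r_mt_m^2, \tag{7}$$
where $r_m$ is uniformly bounded and tends to $\mu_2$ in probability. Hence $|t_m-e_m/\mu_1|\le C'(e_m^2+f_m^2)$.

The fourth moments of $e_m$ and $f_m$ are $O(m^{-2})$. Therefore
$$m\,\mathbb E[f_mt_m]\to\frac{\operatorname{Cov}(l(Y),l'(Y))}{\mu_1},\qquad m\,\mathbb E[r_mt_m^2]\to\frac{\mu_2\operatorname{Var}(l(Y))}{\mu_1^2}.$$
Take expectations in (7) and use $\mathbb E[e_m]=0$. ∎

### B. Proof of Theorem III.1

(a) The claim is trivial if $l$ is affine or $X$ is constant. Otherwise, by Lemma 3(b), we may take $\inf l=0$. Write
$$K=K(l),\quad U=l(Y),\quad \Delta=U-\lambda,\quad V=\operatorname{Var}(U),\quad C=\operatorname{Cov}(U,\phi(U)).$$
By (2), it suffices to prove
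$$V\,\mathbb E[\phi(U)\phi'(U)]\le KC\,\mathbb E[\phi(U)]. \tag{8}$$

Let $S=\mathbb E[\Delta^+]=\mathbb E[\Delta^-]>0$ and $v_\pm=\mathbb E[(\Delta^\pm)^2]/S$. Since $U>0$, we have $v_-\le\lambda$. For an independent copy $(\tilde U,\tilde\Delta)$,
$$SC=\mathbb E\big[\Delta^+\tilde\Delta^-\big(\phi(U)-\phi(\tilde U)\big)\big].$$
Let $M(u)$ be the maximum of $\phi'$ between $\lambda$ and $u$. On the event $\tilde U<\lambda<U$, Lemma 3(a) gives
$$K\big(\phi(U)-\phi(\tilde U)\big)\ge(\Delta^++\tilde\Delta^-)\max\{M(U),M(\tilde U)\}.$$
Using each entry of the maximum in turn, we obtain
$$KC\ge\mathbb E[N_\pm M(U)],\qquad N_\pm\triangleq\Delta^\pm(\Delta^\pm+v_\mp),\qquad\mathbb E[N_\pm]=V. \tag{9}$$

On $\{U\ge\lambda\}$, the function $M(U)$ is nondecreasing in $U$. So is
$$\frac{N_+}{\phi(U)}=\Big(1-\frac\lambda U\Big)\Big(1-\frac{\lambda-v_-}U\Big)\frac{U^2}{\phi(U)},$$
by Lemma 3(b). Apply Chebyshev's inequality on this event, with the law of $U$ weighted by $\phi$. Together with (9) and $M\ge\phi'$, it yields
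$$KC\,\mathbb E[\phi(U);U\ge\lambda]\ge V\,\mathbb E[\phi(U)\phi'(U);U\ge\lambda].$$
On $\{U<\lambda\}$, both $M(U)$ and $N_-/\phi(U)$ are nonincreasing in $U$, so the same inequality holds on that event. Adding the two proves (8).

(b) Choose $x\ne y$ with $A(x)>2\bar A(x,y)$. Let $-X$ equal $y$ with probability $p$ and $x$ otherwise. Let $\lambda=\mathbb E[l(-X)]$, so that $Y=-X$. Then
$$\frac{\operatorname{Cov}(l(Y),l'(Y))}{\operatorname{Var}(l(Y))}=\bar A(x,y),\qquad \lim_{p\downarrow0}\frac{\mathbb E[l''(Y)]}{\mathbb E[l'(Y)]}=A(x).$$
Thus $B>0$ for small $p>0$. ∎

### C. Proof of Proposition 1

*Step 1: A point of positive curvature.* On some interval, $l$ lies strictly below its chord at the midpoint. The same holds for $l(x)-\kappa x^2/2$ if $\kappa>0$ is small. This function minus its chord has an interior minimum, at a point $y_1$. Hence, for some subgradient $w_1$ of $l$ at $y_1$ and all small $|t|$,
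$$l(y_1-t)\ge l(y_1)-w_1t+\kappa t^2/2 .$$

*Step 2: A lower bound on the bias.* Let $P$ have three atoms $y_1,y_2,y_3$, with subgradients $w=(w_1,w_2,w_3)$. Suppose $Pl=\lambda$ and $\mu_1\triangleq Pw>0$, and put $\mu_2=\kappa P\{y_1\}$. For a law $P'=P+D$ on these atoms, close to $P$, the equation
$$P'l-t\,P'w+\tfrac12\kappa P'\{y_1\}t^2=\lambda$$
has a root $\tilde t(P')$ near zero that is smooth in $P'$. By Step 1 and convexity, the left side is at most $P'l(\cdot-t)$ for small $|t|$. So $T(P')\ge\tilde t(P')$. Expanding $\tilde t$ gives
$$T(P')\ge\frac{Dl}{\mu_1}+\frac{\mu_2(Dl)^2-2\mu_1(Dl)(Dw)}{2\mu_1^3}-C\|D\|^3 .$$
Since $T$ is bounded on the simplex, this holds for all $P'$ after increasing $C$. Take $P'$ to be the empirical law, for which $\mathbb E\|D\|^3=O(m^{-3/2})$. As $T(P)=0$, the proposition follows once we arrange that
$$\mu_2\operatorname{Var}_P(l)>2\mu_1\operatorname{Cov}_P(l,w). \tag{10}$$

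*Step 3: Choice of $P$.* Choose $y_2\ne y_1$ with $l(y_2)<\lambda$. Choose a law $P_0$ with support $\{y_1,y_2\}$ and $P_0l<\lambda$. Subexponential growth provides a sequence $y_3\to\infty$ along which $w_3/l(y_3)\to0$. Let
$$P=(1-p)P_0+p\,\delta_{y_3},\qquad p=\frac{\lambda-P_0l}{l(y_3)-P_0l}.$$
Along the sequence, $\mu_1$ is positive and bounded, and $\mu_2$ has a positive limit. Moreover,
$$\operatorname{Var}_P(l)\sim(\lambda-P_0l)\,l(y_3),\qquad\operatorname{Cov}_P(l,w)=O(1+w_3)=o(l(y_3)).$$
So (10) eventually holds. ∎

## APPENDIX II. PROOFS FOR THE CLAIMS IN SECTION IV

### A. Proof of Proposition 2

Write $t_m=SR^m(\mathbf Z)$ and $t=SR(X)$. Taking expectations in (3) shows that $\mathbb E[t_m]$ is nondecreasing. The strong law, applied to $l(-Z_i-t\pm\varepsilon)$, gives $t_m\to t$ almost surely.

For bounded $X$, bounded convergence gives $\mathbb E[t_m]\uparrow t$. Theorem III.1(b) then implies $K(l)\le2$.

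Now let $X\in\mathcal X_l$. If $t_m\ge t$, convexity and Lemma 3(c) give
$$\frac1m\sum_il(-Z_i-t)-\lambda\ge(t_m-t)\,\frac1m\sum_il'(-Z_i-t_m)\ge\kappa(t_m-t).$$
Together with the lower bound in (1), this places $t_m$ between two uniformly integrable sequences. Hence $\mathbb E[t_m]\to t$. ∎

### B. Proof of Proposition 3

Let $t=SR^m(\mathbf z)$ and $x_j=l(-z_j-t)-\lambda$, so that $\sum_jx_j=0$. Let $P_{-j}$ be the empirical law of $-\mathbf z_{-j}$, and put $\tau_j=T(P_{-j})-t$. We have
$$P_{-j}\,l(\cdot-t)-\lambda=-\frac{x_j}{m-1}.$$
In particular, $\tau_j=0$ when $x_j=0$.

Suppose $x_i<0<x_j$. The mixture of $P_{-j}$ and $P_{-i}$ with weights proportional to $|x_i|$ and $x_j$ has risk $t$. These two laws differ by a transfer of mass between two points, so Lemma 4 gives
$$|x_i|\tau_j+x_j\tau_i\le0 .$$
Summing over all such pairs yields $\big(\sum_jx_j^+\big)\sum_j\tau_j\le0$. If the first factor vanishes, every $\tau_j$ is zero. In either case (3) follows. ∎

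### C. Proof of Lemma 2

Define
$$x_j=u_j-\lambda,\quad w_j=\gamma_ju_j,\quad W=\sum_kw_k,\quad\bar\gamma=\frac1W\sum_kw_k\gamma_k,\quad a=\frac\lambda W,\quad c=W-\lambda\bar\gamma .$$
The sequences $u_j$, $x_j$ and $w_j$ are nondecreasing. Equation (5) is equivalent to
$$s_jC_j(s_j)=x_j,\qquad C_j(s)\triangleq\sum_{k\ne j}\frac{w_k}{1-\gamma_ks}. \tag{11}$$
The function $sC_j(s)$ is strictly increasing on the domain in (5), and $s_j$ has the sign of $x_j$.

The $s_j$ are nondecreasing. Indeed, for $j<k$ and $s=s_j$, we have $u_j/(1-\gamma_js)\le u_k/(1-\gamma_ks)$. This is clear for $s\ge0$, and follows by taking reciprocals for $s<0$. Comparing the two sums in (5) gives $s_j\le s_k$.

For every $j$,
$$c-\gamma_mx_j\ge W-\gamma_mu_j\ge W-w_m>0. \tag{12}$$
Since $x_m\ge0$, this gives $0<c<W$. As $\sum_jx_j=0$, it suffices to show that $\sum_j(cs_j-x_j)\ge0$. We prove this separately over
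$$\mathcal N=\{j:x_j<0\}\qquad\text{and}\qquad\mathcal P=\{j:x_j>0\}.$$
The remaining terms vanish.

*Step 1: The sum over $\mathcal N$.* Let $j\in\mathcal N$ and $s=s_j<0$. The map $\gamma\mapsto s/(1-\gamma s)$ is concave on $(0,\infty)$. By Jensen's inequality and (11),
$$\frac{Ws}{1-\bar\gamma s}\ge\sum_{k=1}^m\frac{w_ks}{1-\gamma_ks}=\frac{u_j}{1-\gamma_js}-\lambda .$$
Multiplying by $1-\bar\gamma s$ and rearranging gives
$$cs_j-x_j\ge w_j(\gamma_j-\bar\gamma)\,b_j,\qquad b_j\triangleq-\frac1{\gamma_j(\gamma_j+1/|s_j|)} .$$
Set $b_j=0$ for $j\notin\mathcal N$. Then $b_j$ is nondecreasing in $j$. Chebyshev's inequality yields
$$\sum_{j\in\mathcal N}(cs_j-x_j)\ge\sum_{j=1}^mw_j(\gamma_j-\bar\gamma)b_j\ge0 .$$

*Step 2: An identity and a truncation on $\mathcal P$.* By (11) and $w_j-\gamma_jx_j=\lambda\gamma_j$,
$$C_j(s_j)=W-w_j+\sum_{k\ne j}\gamma_k\frac{w_ks_j}{1-\gamma_ks_j}=W-\lambda\gamma_j-\sum_{k\ne j}(\gamma_j-\gamma_k)\frac{w_ks_j}{1-\gamma_ks_j}.$$
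It follows that $cs_j-x_j=H_j(s_j)$, where
$$H_j(s)\triangleq\sum_{k\ne j}(\gamma_j-\gamma_k)\,w_k\,\psi(s,\gamma_k),\qquad\psi(s,\gamma)\triangleq s\Big(a+\frac s{1-\gamma s}\Big).$$
For $j\in\mathcal P$, put $\sigma_j=\max\{s_j,x_j/c\}$. We claim that
$$cs_j-x_j\ge H_j(\sigma_j). \tag{13}$$

Only the case $s_j<\sigma_j$ needs proof. In that case $H_j(s_j)<0$, and $\sigma_j<1/\gamma_m$ by (12). With $p=s/(1-\gamma s)$, we have $\partial_\gamma\log\psi=p^2/(a+p)$, which increases with $s$. So the ratio $\rho(\gamma)=\psi(\sigma_j,\gamma)/\psi(s_j,\gamma)$ is nondecreasing on $(0,\gamma_m]$. It is also at least $1$.

Consequently $(\gamma_j-\gamma_k)\rho(\gamma_k)\le(\gamma_j-\gamma_k)\rho(\gamma_j)$ for all $k$, and
$$H_j(\sigma_j)\le\rho(\gamma_j)H_j(s_j)\le H_j(s_j).$$
This proves (13).

*Step 3: The sequence $q_j\triangleq\sigma_j(a+\sigma_j)/w_j$ is nondecreasing on $\mathcal P$.* For any fixed $c'\in(0,W]$, the quantity
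$$\frac1{w_j}\,\frac{x_j}{c'}\Big(a+\frac{x_j}{c'}\Big)=\frac1{c'^2}\Big(1-\frac\lambda{u_j}\Big)\Big(1-\frac{\lambda-ac'}{u_j}\Big)\frac{u_j}{\gamma_j} \tag{14}$$
is nondecreasing on $\mathcal P$, because $ac'\le\lambda$.

Let $j\in\mathcal P$ and $k=j+1\le m$. If $\sigma_j=x_j/c$, then (14) with $c'=c$ gives $q_j\le q_k$.

Otherwise put $s=s_j=\sigma_j$ and $c'=C_j(s)=x_j/s$. Then
$$W-w_j\le c'<c<W,\qquad a+s\le u_j/c',\qquad\gamma_ms<1. \tag{15}$$
Define $s'\ge s$ by
$$\frac{s'(a+s')}{w_k}=\frac{s(a+s)}{w_j}. \tag{16}$$
By (14), $s'\le x_k/c'$. We will show that $s'\le s_k$, which implies $q_j\le q_k$.

Let $\gamma'=\max_{i\ne k}\gamma_i$. We first prove
$$(1-\gamma_ks)(a+s)\le(1-\gamma's')(a+s+s'). \tag{17}$$

*Case $k<m$.* Here $\gamma'=\gamma_m$ and $c'\ge w_k+w_m$. The ordering $u_k/\gamma_k\le u_m/\gamma_m$ gives $\gamma_mu_k\le\sqrt{w_kw_m}$. Therefore
$$\gamma_m(a+s+s')\le\frac{\gamma_m(u_j+x_k)}{c'}\le\frac{2\sqrt{w_kw_m}}{w_k+w_m}\le1 .$$
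So the right side of (17) is at least $a+s$.

*Case $k=m$.* Here $\gamma'=\gamma_j$. By (16), the right side of (17) minus the left side equals
$$s'(1-\gamma_js)-s\,\gamma_m(a+s)\frac{u_m-u_j}{u_j}.$$
This is nonnegative, because $s'\ge s$ and, by (15) and $c'\ge w_m$,
$$\gamma_m(a+s)\frac{u_m-u_j}{u_j}\le\frac{w_m-\gamma_mu_j}{c'}\le\frac{c'-\gamma_jx_j}{c'}=1-\gamma_js .$$

Thus (17) holds. In particular $\gamma's'<1$, so $s'$ lies in the domain of $C_k$. Next, by (15),
$$\sum_{i\ne k}\frac{w_i\gamma_is}{1-\gamma_is}\le\sum_{i\ne j}\frac{w_i\gamma_is}{1-\gamma_is}=c'-(W-w_j)\le w_j .$$
Using this bound, then (17), and then (16), we obtain
$$\begin{aligned}
C_k(s')-C_k(s)&=\sum_{i\ne k}\frac{w_i\gamma_i(s'-s)}{(1-\gamma_is)(1-\gamma_is')}\le\frac{w_j(s'-s)}{s(1-\gamma's')}\\
&\le\frac{w_j(s'-s)(a+s+s')}{s(a+s)(1-\gamma_ks)}=\frac{w_k-w_j}{1-\gamma_ks}\\
&\le\frac{w_k}{1-\gamma_ks}-\frac{w_j}{1-\gamma_js}=C_j(s)-C_k(s).
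\end{aligned}$$
Hence $C_k(s')\le c'$, and $s'C_k(s')\le x_k$. By (11), $s'\le s_k$.

*Step 4: The sum over $\mathcal P$.* The $\sigma_j$ are nondecreasing. By Step 3, so are
$$\frac{\sigma_j^2}{w_j}=q_j\,\frac{\sigma_j}{a+\sigma_j}\qquad\text{and}\qquad\frac{\sigma_j^2}{\gamma_j^2}=\frac{\sigma_j^2}{w_j}\,\frac{u_j}{\gamma_j}.$$
For $j<k$ in $\mathcal P$, this gives $\gamma_k\sigma_j\le\gamma_j\sigma_k$. Also $\gamma_j\sigma_k<1$, by (5) and (12). Therefore
$$\frac{\psi(\sigma_j,\gamma_k)}{w_j}=q_j+\frac{\sigma_j^2}{w_j}\,\frac{\gamma_k\sigma_j}{1-\gamma_k\sigma_j}\le q_k+\frac{\sigma_k^2}{w_k}\,\frac{\gamma_j\sigma_k}{1-\gamma_j\sigma_k}=\frac{\psi(\sigma_k,\gamma_j)}{w_k}.$$
In $H_j(\sigma_j)$, the terms with $k\notin\mathcal P$ are nonnegative. Dropping them and pairing the others, (13) yields
$$\sum_{j\in\mathcal P}(cs_j-x_j)\ge\sum_{\substack{j,k\in\mathcal P\\ j<k}}(\gamma_k-\gamma_j)\big[w_j\psi(\sigma_k,\gamma_j)-w_k\psi(\sigma_j,\gamma_k)\big]\ge0 .$$
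Together with Step 1, this proves the lemma. ∎

### D. Proof of Proposition 4

Let $t=SR^m(\mathbf z)$, and order the data so that $y_k=-z_k-t$ is nondecreasing. Put $u_k=l(y_k)$ and $\gamma_k=l'(y_k)/l(y_k)$. The $u_k$ have mean $\lambda$. Convexity of $\log l$ makes $\gamma_k$ nondecreasing. Convexity of $1/l$ makes $u_k/\gamma_k=l(y_k)^2/l'(y_k)$ nondecreasing. So Lemma 2 applies.

The tangent inequality for $1/l$ at $y_k$ gives
$$l(y_k+s)\le\frac{u_k}{1-\gamma_ks}\qquad\text{whenever }\gamma_ks<1 .$$
With $s_j$ as in (5), we get $\sum_{k\ne j}l(y_k+s_j)\le(m-1)\lambda$. That is, $SR^{m-1}(\mathbf z_{-j})\le t-s_j$. Averaging over $j$ and using $\sum_js_j\ge0$ proves (3). ∎

### E. Proof of Theorem IV.1

Proposition 2 shows that (c) implies (a) and (b). For bounded $X$, we have $\mathbb E[SR^m(\mathbf Z)]\to SR(X)$ by Lemma 1. Hence each of (a) and (b) forces $B\le0$, and (d) follows from Theorem III.1(b).

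It remains to prove that (d) implies (c), along with the last two assertions. An affine loss has $K(l)=R(l)=1$ and is covered by Proposition 3. Assume $l$ is not affine.

*Nonincreasing $A$.* Since $l(y)\to\infty$, we have $\bar A(x,y)\to\inf A$ as $y\to\infty$. Thus $R(l)\le K(l)$, and the two indices are equal. Proposition 3 now gives the implication.

*Nondecreasing $A$.* If $l$ is unbounded below, (d) fails by Lemma 3(b). Otherwise take $\inf l=0$. Then $\phi$ is convex with $\phi(0+)=0$, so
$$\inf_{u\ne v}\phi[u,v]=\frac{\phi(v)}v\le\phi'(v).$$
It follows that $(l')^2\le l\,l''$ and
$$K(l)=\sup_v\frac{v\phi'(v)}{\phi(v)}=\sup\frac{l\,l''}{(l')^2}.$$
Hence (d) is equivalent to convexity of $1/l$, and it implies (4). Proposition 4 gives (c). ∎

### F. Proof of Theorem IV.2

*(a), sufficiency.* Let $Y_i=-Z_i$ have law $P_i$, and put
$$P^{(k)}=\frac1m\Big(\sum_{i\le k}\delta_{Y_i}+\sum_{i>k}P_i\Big).$$
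Then $T(P^{(0)})=SR(X)$ and $T(P^{(m)})=SR^m(\mathbf Z)$. As in (1), each $T(P^{(k)})$ has an integrable lower bound.

Condition on $Y_1,\dots,Y_{k-1}$. Write $P^{(k-1)}=Q+P_k/m$ and $t=T(P^{(k-1)})$. Define
$$x(y)=l(y-t)-P_kl(\cdot-t),\qquad\tau(y)=T(Q+\delta_y/m)-t .$$
The function $x$ takes both signs, and $\tau(y)=0$ when $x(y)=0$.

Suppose $x(y')<0<x(y)$. The mixture of $Q+\delta_y/m$ and $Q+\delta_{y'}/m$ with weights proportional to $|x(y')|$ and $x(y)$ has risk $t$. Lemma 4 gives
$$\frac{\tau(y)}{x(y)}\le\frac{\tau(y')}{x(y')}.$$
Choose a number $\eta$ that separates the two families of ratios. Then $\tau\le\eta x$ everywhere. Since $P_kx=0$ and $Y_k$ is independent of the earlier samples, $\mathbb E[T(P^{(k)})]\le\mathbb E[T(P^{(k-1)})]$. Iterate over $k$.

*(a), necessity.* If $R(l)>2$, continuity of $A$ provides $x$ and $y\ne y'$ with $A(x)>2\bar A(y,y')$. Let
$$P_p=\Big(1-\frac1m\Big)\delta_x+\frac1m\big(p\,\delta_y+(1-p)\delta_{y'}\big),\qquad\lambda=P_{1/2}\,l .$$
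As $m\to\infty$, $T(P_p)\to0$ uniformly in $p\in[0,1]$. By (19) below, $p\mapsto T(P_p)$ is strictly convex for large $m$.

Take $Y_1=\dots=Y_{m-1}=x$, and let $Y_m$ be uniform on $\{y,y'\}$. This is a stratified sample from $P_{1/2}$. Its expected estimate is $\frac12\big(T(P_0)+T(P_1)\big)>T(P_{1/2})$.

*(b).* If $R(l)=1$, then up to a constant, $T(P)$ is either the mean of $P$ or $\beta^{-1}\log\int e^{\beta y}dP$. Both are concave in $P$, and Jensen's inequality gives the claim for any joint law.

Conversely, suppose the inequality holds for all joint laws. Take two vectors in $\mathbb R^m$, with empirical laws $P$ and $P'$. Select one by a fair coin, permute it uniformly, and call the result $-\mathbf Z$. Each coordinate of $-\mathbf Z$ has law $(P+P')/2$, so
$$\tfrac12\big(T(P)+T(P')\big)\le T\big(\tfrac12(P+P')\big).$$
By continuity, $T$ is concave on the laws supported on any given finite set.

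It remains to show that this concavity, for every threshold, forces $R(l)=1$. Let $P$ be uniform on three distinct points, and let $\lambda=Pl$. By (18) below, every signed measure $D$ of total mass zero on these points satisfies
$$Dl\,\big(Pl''\,Dl-2\,Pl'\,Dl'\big)\le0 .$$
Take $D=D_0+\varepsilon D_1$, where $D_0l=0$ and $D_1l=1$. Letting $\varepsilon$ tend to zero from both sides gives $D_0l'=0$. Thus any three points on the graph of $\phi$ are collinear, and $A$ is constant. ∎

## APPENDIX III. PROOFS FOR THE CLAIMS IN SECTION V

### A. Proof of Corollary 1

By Assumption 3 and (1), the minimum defining $v_m$ is attained and is integrable. Let $v_{m-1}^{(j)}$ be the SAA optimal value computed without $\xi_j$. Applying (3) at a minimizer for the full sample gives
$$v_m\ge\frac1m\sum_jv_{m-1}^{(j)} .$$
Hence $\mathbb E[v_m]\ge\mathbb E[v_{m-1}]$. For each fixed $\theta$, Proposition 2 gives $\mathbb E[v_m]\le h(\theta)$. This proves (6).

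The last assertion follows from Theorem IV.1. For necessity, take $\Theta$ to be a single point. ∎

## APPENDIX IV. SUPPORTING LEMMAS

### A. Consequences of the criterion

**Lemma 3.** Suppose Assumption 1 holds and $K=K(l)\le2$.

(a) For $p<q$ in the range of $l$, we have $\max_{[p,q]}\phi'\le K\phi[p,q]$.

(b) If $l$ is not affine, it is bounded below. With the normalization $\inf l=0$, we have $\phi(0+)=0$, and $u^2/\phi(u)$ is nondecreasing.

(c) For each threshold $\lambda$ there is $\kappa>0$ such that $\frac1m\sum_i\phi(u_i)\ge\kappa$, for every $m$ and all $u_1,\dots,u_m$ with mean $\lambda$.

*Proof.* (a) At the endpoints, this is the definition of $K$. For $p<v<q$, the slope $\phi[p,q]$ is an average of $\phi[p,v]$ and $\phi[v,q]$. Each of these is at least $\phi'(v)/K$.

(b) Choose $v$ with $\phi'(v)>0$. Every $u<v$ in the range of $l$ satisfies
$$0<\phi(u)\le\phi(v)-\tfrac12\phi'(v)(v-u).$$
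So the range is bounded below. An increasing convex function that is bounded below has $l'(-\infty)=0$, which gives $\phi(0+)=0$. For any $v>0$, letting $u\downarrow0$ in $\phi'(v)\le2\phi[u,v]$ yields $v\phi'(v)\le2\phi(v)$. This is the claimed monotonicity.

(c) The affine case is trivial. Otherwise, (b) provides $v<\lambda$ with $\phi'(v)>0$. Then $\phi(u)\ge\frac12\phi'(v)(u-v)$ for all $u$. For $u>v$ this follows from $K\le2$, and for $u\le v$ from positivity. Take $\kappa=\frac12\phi'(v)(\lambda-v)$. ∎

### B. Curvature of UBSR along mixtures

**Lemma 4.** Suppose Assumption 1 holds. Let $P_p=P+pD$ be a segment of laws of variables $-X$ with $X\in\mathcal X_l$, where the signed measure $D$ has finite support. Assume that $P$ has finite support or that $R(l)\le2$. Then $t(p)=T(P_p)$ satisfies
$$t''=\frac{Dl\,\big(P_pl''\,Dl-2\,P_pl'\,Dl'\big)}{(P_pl')^3}, \tag{18}$$
where $l$, $l'$ and $l''$ are evaluated at $\cdot-t(p)$. If $D$ is a nonzero multiple of $\delta_y-\delta_{y'}$ with $y\ne y'$, then $t'\ne0$ and
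$$t''=(t')^2\Big(\frac{P_pl''}{P_pl'}-2\bar A(y-t,y'-t)\Big). \tag{19}$$
In particular, $t$ is concave along every such segment when $R(l)\le2$.

*Proof.* Differentiation under the integral is immediate for finite support or affine $l$. In the remaining case, Lemma 3(b) lets us take $\inf l=0$. Then $l'\le(\sup A)\,l$ and $l''\le(\sup A)^2\,l$, which supply integrable bounds locally uniformly in $t$.

Apply the implicit function theorem to $P_pl(\cdot-t)=\lambda$. Differentiating once and twice gives
$$t'=\frac{Dl}{P_pl'},\qquad t''\,P_pl'=(t')^2P_pl''-2t'\,Dl' .$$
These identities yield (18) and (19). Finally, if $R(l)\le2$, then
$$\frac{P_pl''}{P_pl'}\le\sup A\le2\inf A\le2\bar A(y-t,y'-t),$$
so $t''\le0$. ∎
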